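# Exact Reasoning about Finite-State Network Cascades: A Symmetry-Breaking Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models of diffusion in networks are seldom fully specified: initial states are unknown, and rules only bound what a node may do next. The language MANCaLog propagates such bounds in polynomial time, but does not decide whether any concrete history fits the data. In this paper, we determine when this exact question is tractable. A *cascade language* fixes a finite set of states, finitely many nondeterministic rules with rational costs and, optionally, threshold rules of unbounded degree; known states can always be asserted. For every fixed language, finding a cheapest history of an explicitly listed, weighted program is either polynomial-time solvable or NP-hard. Let $p$ be the least prime exceeding the number of states. The problem is hard if some consistent program has a symmetry of order $p$ that none of its optimal histories shares, and is polynomial otherwise. For the existence of a history, we obtain a P versus NP-complete dichotomy with a decidable criterion. The proofs use the known classifications of constraint satisfaction problems and extend them to directed models, in which each variable is generated by one rule from earlier variables. We close with applications to uncertain ties, group membership, and Bayesian networks.

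## 1 Introduction and Related Work

An analyst who studies an outbreak, a marketing campaign, or recruitment into rival gangs sees only a few nodes at a few times. The rules of the process leave room for individual choice, and one unobserved choice may affect many later ones. Two questions come first. Could the process have produced what was seen? If so, what is the cheapest way for it to have done so? With suitable costs, the second question covers both explaining a cascade and choosing seeds to steer one.

### 1.1 Design Criteria and Main Result

Shakarian, Simari, and Callahan (2013) designed MANCaLog to combine labels, explicit time, long temporal dependencies, uncertainty, competition, and non-monotonic change with tractability. Their stated aim was a language as expressive as tractability permits. Their semantics assigns an interval to each attribute and fires a rule only when the intervals guarantee its body. It never reasons by cases, so a program can be consistent in their sense although no concrete history satisfies it.

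We ask their design question for concrete histories: *which sets of rules allow exact reasoning in polynomial time?* Theorem 3.1 answers it, assuming P ≠ NP, for all the finite-state languages defined in Section 2. The only source of hardness is *symmetry breaking*: a program with a rotational symmetry of a suitable prime order, all of whose optimal histories are asymmetric. When this cannot happen, one algorithm is exact. It computes the bounds that are jointly attainable, and then solves a linear program over bounds and states together.

Throughout, the language is fixed and time steps are listed explicitly. Each rule, including each kind of observation, may be used any number of times. When there are costs, their nonnegative weights are part of the input.

### 1.2 Related Work

Reconstructing a cascade is known to be hard in particular threshold models (Adam et al. 2012; Askalidis et al. 2014), as is maximizing influence (Kempe et al. 2003). For Bayesian networks, finding a most probable explanation is hard in general (Shimony 1994), and inference has been analyzed for specific specification languages (Cozman and Mauá 2018).

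The closest general results concern constraint satisfaction problems (CSPs); see Table 1. One can read the rules of a cascade as constraints, but the CSP classification then gives the wrong answer. A CSP may impose several constraints on the same output, whereas a cascade generates each state once. Example 4.1 gives a tractable cascade language whose rules form an NP-complete constraint language.

| Work | Problem studied | Difference from our setting |
|---|---|---|
| Bulatov (2017); Zhuk (2020) | CSPs | Constraints are placed freely; no costs |
| Kozik and Ochremiak (2015); Kolmogorov et al. (2017) | CSPs with costs | Constraints are placed freely |
| Kolmogorov et al. (2015) | Instance classes closed under inverse homomorphisms | Cascades are not such a class |
| Larose and Zádori (2006); Idziak and Krzaczkowski (2018) | Equations between terms or circuits | Steps are deterministic; no costs |
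| Bulatov et al. (2026); Kalampakas (2026) | Constraints given by automata | Hidden states are private to one constraint; no costs |

*Table 1. A comparison of classification problems.*

To our knowledge, no earlier classification covers arbitrary nondeterministic rules whose hidden choices are shared over an unbounded number of steps.

Several of our tools adapt known ideas. The universal program is a directed version of the indicator problem of Jeavons et al. (1996), and our use of duality on it follows Thapper and Živný (2012). Simulations go back to Milner (1971). Computing with sets of values is familiar from Cousot and Cousot (1977) and Feder and Vardi (1998). The correspondence between linear programming solutions and graph covers appears in Vontobel and Koetter (2005).

Section 2 defines cascade languages. Section 3 states and proves the dichotomy, Section 4 applies it, and Section 5 lists the questions that remain.

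## 2 Cascade Languages: Syntax and Semantics

We fix a finite nonempty set $A$ of *states* and write $\overline{\mathbb Q}=\mathbb Q\cup\{\infty\}$. A state may record several attributes, or the status of several competing processes.

**Definition 2.1 (Rule).** A *rule* of arity $k\ge 0$ is a function $f:A\times A^k\to\overline{\mathbb Q}$, written $f(b\mid a_1,\dots,a_k)$. It *allows* $b$ given $a_1,\dots,a_k$ if this cost is finite. The *fact* $a$ is the rule of arity 0 that allows only $a$, at cost 0.

A rule may allow several states, which expresses uncertainty. It may also allow none. For instance, the *observation* of a set $S\subseteq A$ is the unary rule that copies its argument at cost 0 if the argument lies in $S$, and otherwise allows nothing.

**Definition 2.2 (Threshold Scheme).** A *threshold scheme* consists of sets $T\subseteq U\subseteq A$ and states $c_0,c_1$. It provides an $n$-ary rule for every $1\le\theta\le n$. This rule allows nothing unless all its arguments lie in $U$. If they do, it allows only $c_1$ when at least $\theta$ arguments lie in $T$, and only $c_0$ otherwise. The allowed state costs 0.

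**Definition 2.3 (Cascade Language).** A *cascade language* $\mathcal L$ consists of $A$, a finite set of rules containing all facts, and a finite set of threshold schemes. The rules provided by the schemes also count as rules of $\mathcal L$.

**Definition 2.4 (Program).** A *program* over $\mathcal L$ is a finite set of *events*, which are pairs of a network node and a time point. Each event $e$ has a rule $f_e$ of $\mathcal L$, a rational weight $\lambda_e\ge0$, and a list of *parents* $e_1,\dots,e_k$ at earlier times, where $k$ is the arity of $f_e$. The list may contain repetitions.

Parents can lie arbitrarily far in the past. The *depth* of an event is the length of a longest chain of parents below it. Every finite acyclic system of rules and parents is a program: give each event its own node, and use its depth as its time.

**Semantics.** A concrete history assigns one state to each event.

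**Definition 2.5 (Run).** A *run* is a map $y$ from events to states such that $f_e$ allows $y(e)$ given $y(e_1),\dots,y(e_k)$, for every $e$. Its cost is
$$\operatorname{cost}(y)=\sum_e\lambda_e\, f_e\big(y(e)\mid y(e_1),\dots,y(e_k)\big).$$
The problem $\mathrm{Cons}(\mathcal L)$ asks whether a program has a run. The problem $\mathrm{Opt}(\mathcal L)$ asks for a run of minimum cost, if there is one.

**Example 2.1.** Our running example is simple contagion, with $A=\{0,1\}$. Two *seed* rules of arity 0 allow both states; one charges 1 for state 1, and the other charges 1 for state 0. A binary rule allows only the OR of its arguments, at cost 0. The language $\mathcal L_{\rm harm}$ adds a unary rule that copies its argument and charges 1 for state 1. In the language $\mathcal L_{\rm gain}$, this rule charges $-1$ instead. ■

**Example 2.2.** Consider a MANCaLog program whose non-fluent labels are known and whose weights are restricted to a fixed finite scale. Take as states the vectors of label weights, together with all sets of such vectors.

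An influence function returns smaller bounds as the number of qualifying neighbors grows. Its effect is therefore an intersection of sets returned by threshold rules. Facts and integrity constraints contribute constant sets. A binary rule intersects two sets, and a unary rule allows any vector in a given set. The runs then describe the point-valued interpretations of the nodes that satisfy all rules, facts, and integrity constraints.

Interval propagation can miss the absence of a run. Let the scale be $\{0,1\}$ and let the weight of $u$ be unknown. One rule forces $v$ to 1 if $u$ has weight 0, another does so if $u$ has weight 1, and a fact gives $v$ weight 0. The interval $[0,1]$ triggers neither rule, but there is no run. ■

## 3 Consistency, Optimization, and Symmetry Breaking

Let $p$ be the least prime greater than $|A|$.

**Definition 3.1 (Symmetry Breaking).** A *rotation* of a program is a permutation $\gamma$ of its events with $\gamma^p=\mathrm{id}$ that preserves rules and weights, and maps the $j$-th parent of $e$ to the $j$-th parent of $\gamma e$. A language *breaks symmetry* if some program has a rotation $\gamma$ and a run, but no optimal run $y$ with $y\circ\gamma=y$.

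Write $\mathcal L^\circ$ for $\mathcal L$ with every finite cost replaced by 0. All runs over $\mathcal L^\circ$ are optimal.

**Theorem 3.1.** *Let $\mathcal L$ be a cascade language.*

1. *If $\mathcal L$ breaks symmetry, then $\mathrm{Opt}(\mathcal L)$ is NP-hard, even for programs of bounded depth. Otherwise it is solvable in polynomial time.*
2. *If $\mathcal L^\circ$ breaks symmetry, then $\mathrm{Cons}(\mathcal L)$ is NP-complete. Otherwise it is in P. Given $\mathcal L$, it is decidable whether $\mathcal L^\circ$ breaks symmetry.*

**Example 3.1.** In the running example, $p=3$. Over $\mathcal L_{\rm gain}$, take three seeds $s_0,s_1,s_2$ that each cost 1 to activate, and reward each event $s_i\vee s_{i+1}$, with indices modulo 3. Both symmetric runs cost 0, while activating one seed costs $-1$. Hence $\mathrm{Opt}(\mathcal L_{\rm gain})$ is NP-hard.

Over $\mathcal L_{\rm harm}$, the cost is a submodular function of the set of active seeds. The union of the rotations of an optimal set is therefore optimal, and symmetry is not broken. ■

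**Results from constraint satisfaction.** An operation $t:D^p\to D$ is *cyclic* if it is unchanged by a cyclic shift of its arguments, and *idempotent* if $t(d,\dots,d)=d$. It acts on tuples coordinatewise. It *preserves* a relation if it maps any $p$ tuples of the relation to a tuple of the relation. A function $R:D^N\to\overline{\mathbb Q}$ *admits* a probability distribution $\omega$ on such operations if
$$\mathbb E_{t\sim\omega}\,R\big(t(z^1,\dots,z^p)\big)\le\frac1p\sum_{i=1}^pR(z^i)\qquad\text{for all }z^1,\dots,z^p\in D^N.$$
We use three published results. All domains in them are finite.

- **(A)** (Bulatov et al. 2005; Barto and Kozik 2012.) If a core relational structure with fewer than $p$ elements is preserved by no cyclic operation of arity $p$, then its CSP is NP-complete.
- **(B)** (Bulatov 2017; Zhuk 2020.) The CSP of finitely many relations preserved by a common idempotent cyclic operation of arity at least 2 is in P.
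- **(C)** (Kolmogorov et al. 2017.) Consider a sum of functions that admit a common distribution on cyclic operations of arity at least 2. Restrict each variable to the values it takes in assignments of finite total cost. Then the basic linear relaxation has the same optimum as the sum.

The relaxation in (C) chooses a distribution for each variable, and a distribution on finite-cost tuples for each summand. Their marginals must agree, and the expected cost is minimized.

**Hardness.** We try to make an optimal run symmetric one orbit at a time. The first failure yields a hard CSP.

**Lemma 3.1.** *If $\mathcal L$ breaks symmetry, then $\mathrm{Opt}(\mathcal L)$ is NP-hard on programs of bounded depth. If $\mathcal L^\circ$ breaks symmetry, then $\mathrm{Cons}(\mathcal L)$ is NP-hard.*

*Proof.* Let $P,\gamma$ witness symmetry breaking, and list the orbits of $\gamma$ by nondecreasing depth. Choose an optimal run $y$ that is constant on each orbit of an initial segment of this list, with the segment as long as possible. There is a next orbit $O$. It is not a singleton, so $O=\{e,\gamma e,\dots,\gamma^{p-1}e\}$.

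Form a program $Q$ by replacing the events of the segment with facts stating their values under $y$, using one shared fact event per state. The optimal runs of $Q$ correspond to the optimal runs of $P$ that agree with $y$ on the segment. The map $\gamma$ induces a rotation of $Q$. All events of $O$ now have the same rule and the same parent list, which consists of facts. Let $B$ be the set of states allowed at these events.

Let $S\subseteq B^p$ consist of the restrictions to $O$ of the optimal runs of $Q$. This relation is nonempty and invariant under cyclic shifts. By the choice of $y$, it contains no constant tuple. The core of $(B;S)$ inherits these three properties. A cyclic operation preserving the core would map the $p$ shifts of one tuple to a constant tuple, so there is no such operation. By (A), $\mathrm{CSP}(B;S)$ is NP-complete.

Given an instance of this CSP with $N$ constraints, take $N$ copies of $Q$ that share the new fact events. In each copy, the events of $O$ stand for the variables of one constraint. Identify events that stand for the same variable, and add their weights. The result is a program, because the identified events have equal rules and parent lists. Its depth is at most that of $Q$.

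The cost of a run is the sum of its costs on the $N$ copies. The optimum therefore equals $N$ times the optimum of $Q$ exactly when the CSP instance is satisfiable. Over $\mathcal L^\circ$, this is the same as the existence of a run. ∎

**Merging runs.** For the converse, we need to combine $p$ runs into one. In a CSP this is done by an operation on states. Here the combined state must be allowed to depend on the past.

**Definition 3.2 (Universal Program and Merger).** Let $\mathcal U$ be the least set containing every expression
$$g=(f;\,g_1,\dots,g_k;\,x)$$
with the following properties: $f$ is a $k$-ary rule of $\mathcal L$, each $g_j$ belongs to $\mathcal U$, $x\in A^p$, and $f$ allows $x^i$ given $x_{g_1}^i,\dots,x_{g_k}^i$ for every $i$. Here $x_g$ denotes the last component of $g$.

We regard $\mathcal U$ as an infinite program in which $g$ has rule $f$ and parents $g_1,\dots,g_k$. Let $\gamma$ cyclically shift every tuple occurring in an expression. A *merger* is a run $w$ of $\mathcal U$ with $w\circ\gamma=w$.

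Given runs $y^1,\dots,y^p$ of a program $P$, define recursively
$$\kappa(e)=\big(f_e;\ \kappa(e_1),\dots,\kappa(e_k);\ (y^1(e),\dots,y^p(e))\big)\in\mathcal U.$$
For every merger $w$, the map $w\circ\kappa$ is a run of $P$. We denote it by $w[y^1,\dots,y^p]$.

**Lemma 3.2.** *Suppose that $\mathcal L$ does not break symmetry. For every program $P$ there is a finitely supported distribution $\omega_P$ on mergers such that, for all runs $y^1,\dots,y^p$ of $P$,*
$$\mathbb E_{w\sim\omega_P}\operatorname{cost}\big(w[y^1,\dots,y^p]\big)\le\frac1p\sum_i\operatorname{cost}(y^i).$$

*Proof.* For $g=(f;g_1,\dots,g_k;x)$, put
$$c_w(g)=f\big(w(g)\mid w(g_1),\dots,w(g_k)\big),\qquad \bar c(g)=\frac1p\sum_i f\big(x^i\mid x^i_{g_1},\dots,x^i_{g_k}\big).$$
Let $K$ be the finite set of all expressions $\kappa(e)$ that arise from $p$-tuples of runs of $P$. We claim that for every nonnegative rational vector $(\alpha_g)_{g\in K}$, some merger $w$ satisfies
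$$\sum_{g\in K}\alpha_g\big(c_w(g)-\bar c(g)\big)\le0.\tag{1}$$

Extend $\alpha$ by zero and give $g$ the weight $\sum_{i=0}^{p-1}\alpha_{\gamma^ig}$. Any finite $K'\supseteq K$ that is closed under parents and $\gamma$ is then a program with a rotation. Its $p$ runs $g\mapsto x_g^i$ have average cost $p\sum_g\alpha_g\bar c(g)$. By hypothesis it has a $\gamma$-invariant optimal run $w$, whose cost is $p\sum_g\alpha_gc_w(g)$. This run satisfies (1). Every finite subset of $\mathcal U$ lies in some such $K'$, so compactness of $A^{\mathcal U}$ proves the claim.

As $w$ ranges over mergers, the vectors $(c_w(g)-\bar c(g))_{g\in K}$ form a nonempty finite set of rational vectors. If its convex hull missed the nonpositive orthant, Farkas' lemma would give an $\alpha$ for which every merger violates (1). Hence some finitely supported distribution satisfies $\mathbb E\,c_w(g)\le\bar c(g)$ for all $g\in K$. Take $g=\kappa(e)$, multiply by $\lambda_e$, and sum over $e$. ∎

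A merger is an infinite object, but it has a useful finite summary.

**Definition 3.3 (Cyclic Simulation).** A relation $\rho\subseteq A^p\times A$ is a *cyclic simulation* if the following hold.

1. If $(x,a)\in\rho$ and $x'$ is a cyclic shift of $x$, then $(x',a)\in\rho$.
2. Let $f$ be a $k$-ary rule and let $(x_1,a_1),\dots,(x_k,a_k)\in\rho$. Suppose that $f$ allows $x^i$ given $x_1^i,\dots,x_k^i$, for every $i$. Then $f$ allows, given $a_1,\dots,a_k$, some $b$ with $(x,b)\in\rho$.

For a merger $w$, the relation $\rho_w=\{(x_g,w(g)):g\in\mathcal U\}$ is a cyclic simulation. Applying condition 2 to facts shows that every cyclic simulation satisfies
$$\big((a,\dots,a),a\big)\in\rho\qquad\text{for all }a\in A.\tag{2}$$

**Lemma 3.3.** *A cyclic simulation exists if and only if $\mathcal L^\circ$ does not break symmetry. This is decidable.*

*Proof.* If $\mathcal L^\circ$ does not break symmetry, Lemma 3.2 supplies a merger and hence a cyclic simulation.

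Conversely, let $\rho$ be a cyclic simulation, and let $y$ be a run of a program with rotation $\gamma$. Put $x_e=(y(e),y(\gamma e),\dots,y(\gamma^{p-1}e))$. We build an invariant run $y'$ with $(x_e,y'(e))\in\rho$, taking the orbits in order of depth. Each $y\circ\gamma^i$ is a run, so condition 2 gives a suitable state for one event of the next orbit. Give this state to the whole orbit. It is allowed at every event there, since corresponding parents have equal states. Condition 1 maintains membership in $\rho$.

There are finitely many candidates for $\rho$, and the finitely many listed rules can be checked directly. For a threshold scheme, a violation of condition 2 is described by $\theta$ and by the number of times each pair of $\rho$ occurs among the arguments. Its existence is a sentence of Presburger arithmetic, and is therefore decidable. ∎

**Computing bounds.** From now on, assume that $\mathcal L$ does not break symmetry. As in MANCaLog, we assign to each event a *bound*, which here is a subset of $A$. Cyclic simulations act on bounds as ordinary operations.

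**Definition 3.4 (Envelope).** A tuple of bounds $(X;X_1,\dots,X_k)$ is *safe* for a rule $f$ if, given any arguments in $X_1\times\dots\times X_k$, the rule allows some state in $X$. An *envelope* of a program assigns bounds $X_e$ to its events so that every tuple $(X_e;X_{e_1},\dots,X_{e_k})$ is safe for $f_e$. A run $y$ is *inside* the envelope if $y(e)\in X_e$ for all $e$.

A run gives an envelope of singletons. Conversely, by induction on depth, all bounds of an envelope are nonempty, and we have the following *extension property*. A run on a set of events closed under parents, if it is inside an envelope, extends to a full run inside that envelope.

For a cyclic simulation $\rho$, define
$$\rho(X^1,\dots,X^p)=\{a:(x,a)\in\rho\text{ for some }x\in X^1\times\dots\times X^p\}.$$
By (2), $X\subseteq\rho(X,\dots,X)$. Call $X$ *closed* if equality holds for every cyclic simulation. An envelope is closed if all its bounds are.

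Compose the finitely many maps $X\mapsto\rho(X,\dots,X)$ in a fixed order, and let $\operatorname{cl}$ be the $|A|$-th iterate of this composition. Then $\operatorname{cl}X$ is a closed superset of $X$, and $\operatorname{cl}$ fixes closed bounds. On closed bounds, put
$$\hat\rho(X^1,\dots,X^p)=\operatorname{cl}\rho(X^1,\dots,X^p).$$

**Lemma 3.4.** *The operation $\hat\rho$ is cyclic and idempotent. Both $\operatorname{cl}$ and $\hat\rho$ preserve safety for every rule.*

*Proof.* The first statement follows from condition 1 and the definition of a closed bound. For the second, it suffices to show that each $\rho$ preserves safety, since $\operatorname{cl}$ and $\hat\rho$ are compositions of such maps.

Let $(X^i;X_1^i,\dots,X_k^i)$ be safe for $f$, for every $i$. Take $a_j\in\rho(X_j^1,\dots,X_j^p)$, with witnesses $x_j$. For each $i$, safety provides $x^i\in X^i$ that is allowed given $x_1^i,\dots,x_k^i$. Condition 2 then provides a state $b\in\rho(X^1,\dots,X^p)$ that is allowed given $a_1,\dots,a_k$. ∎

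In particular, every run is inside a closed envelope. Let $\mathcal D_e$ be the set of bounds that $e$ takes in closed envelopes of the program.

**Lemma 3.5.** *The sets $\mathcal D_e$ can be computed in polynomial time.*

*Proof.* Fix a cyclic simulation $\rho$. Without threshold rules, the closed envelopes are the solutions of a CSP over finitely many fixed relations. The operation $\hat\rho$ preserves these relations and all singletons. By (B), we can test each value of each variable in polynomial time.

Threshold rules have unbounded arity, so we express them by a fixed finite set of relations. These use auxiliary bits, on which we let the operation act as the $p$-ary AND. On arguments that mix bits and bounds, let it take one fixed value. The extended operation is still cyclic and idempotent.

Consider a rule of the scheme $(U,T,c_0,c_1)$. For nonempty $X_1,\dots,X_n$, safety is the conjunction of three conditions:

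- (i) every $X_j$ is contained in $U$;
- (ii) if at least $\theta$ of the $X_j$ meet $T$, then $c_1\in X$;
- (iii) if at least $n-\theta+1$ of the $X_j$ meet $U\setminus T$, then $c_0\in X$.

Condition 2 for the rule with $n=\theta=1$ shows that cyclic simulations relate tuples in $U^p$ only to states in $U$. Hence the unary relation in (i) is preserved. For (ii), there are two cases.

*Case 1: some cyclic simulation contains a pair $(x,a)$ with $x\in U^p\setminus T^p$ and $a\in T$.* Apply condition 2 to the $p$ shifts of this pair, using the rule with $n=\theta=p$. It follows that the simulation contains $((c_0,\dots,c_0),c_1)$. Thus every closed bound containing $c_0$ contains $c_1$. Safety forces $X$ to contain $c_0$ or $c_1$, so we may replace (ii) by the unary constraint $c_1\in X$. This constraint is preserved by (2).

*Case 2: there is no such pair.* Let $X^1,\dots,X^p\subseteq U$, and suppose that one of them misses $T$. Then $\rho(X^1,\dots,X^p)$ misses $T$, and so does its closure. The first relation below is therefore preserved, and the second is preserved by (2):
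$$\{(X,z):X\subseteq U,\ \ X\cap T\ne\emptyset\Rightarrow z=1\},\qquad\{(z,X):z=1\Rightarrow c_1\in X\}.$$
The AND operation also preserves the clauses $z\Rightarrow z'$ and $z\wedge z'\Rightarrow z''$. Take a monotone circuit of size $O(n^2)$ for "at least $\theta$ of $n$". Use these clauses to force each gate's bit to be at least the value computed from its inputs. Connect the input bits to the $X_j$ by the first relation, and the output bit to $X$ by the second. Given (i), the bits can be chosen exactly when (ii) holds.

Condition (iii) is treated in the same way, exchanging $T$ with $U\setminus T$ and $c_0$ with $c_1$. The new constraints agree with safety whenever the parents' bounds are nonempty. By induction on depth, their solutions project to exactly the closed envelopes. Now (B) applies as before. ∎

**The linear program.** If some $\mathcal D_e$ is empty, there is no run. Otherwise, a *label* of $e$ is a pair $(X,a)$ with $a\in X\in\mathcal D_e$. A *configuration* at $e$ is a tuple
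$$\big((X,b);(X_1,a_1),\dots,(X_k,a_k)\big)$$
of labels of $e,e_1,\dots,e_k$ such that the bounds are safe for $f_e$ and $b$ is allowed given $a_1,\dots,a_k$. Its cost is $\lambda_ef_e(b\mid a_1,\dots,a_k)$.

For each event, the linear program chooses a distribution $\mu_e$ on labels and a distribution $\nu_e$ on configurations. The marginals of $\nu_e$ must be $\mu_e,\mu_{e_1},\dots,\mu_{e_k}$. The objective is the total expected cost, and we write $\mathrm{LP}(P)$ for its minimum.

This value is computable in polynomial time. Only threshold rules have more than a bounded number of configurations. For these, discard parent labels with $X_j\not\subseteq U$. Being a configuration then depends only on the label of $e$ and three counts: the numbers of indices $j$ with $X_j\cap T\neq\emptyset$, with $X_j\subseteq T$, and with $a_j\in T$. Configurations are thus the paths of a layered graph of polynomial size that maintains these counts. We represent $\nu_e$ by a unit flow in this graph.

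To prove that the relaxation is exact, we use the following consequence of (C).

**Lemma 3.6.** *Let $R:D^N\to\overline{\mathbb Q}$ admit a distribution on cyclic $p$-ary operations, and be invariant under a group $H$ of coordinate permutations. Let $R(z)<\infty$. Suppose that for each coordinate $i$, some $H$-invariant tuple of finite cost agrees with $z$ at $i$. Then $R(z^*)\le R(z)$ for some $H$-invariant tuple $z^*$.*

*Proof.* Minimize $R$ subject to equality constraints between coordinates in the same orbit. Equality is preserved by every operation, so (C) applies. Consider a uniformly random translate of $z$ under $H$. Its marginals agree along each orbit. By hypothesis, they use only values that occur in assignments of finite cost. This is a solution of the restricted relaxation with value $R(z)$. ∎

**Lemma 3.7.** *If $P$ has a run, then its minimum cost equals $\mathrm{LP}(P)$.*

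*Proof.* An optimal run, together with a closed envelope around it, is an integral solution of the linear program. It remains to find a run of cost at most $\mathrm{LP}(P)$. We realize an optimal solution on a larger symmetric program. We then make its bounds symmetric, and afterwards its states.

*Step 1: a symmetric cover.* Take a rational optimal solution, and let $m$ be a common denominator of all its probabilities. For each $e$, list $m$ configurations with the frequencies given by $\nu_e$. Let $\ell_e(i)$ be the label of $e$ in the $i$-th one. By the marginal conditions, there are permutations $\pi_{e,j}\in S_m$ such that the $j$-th parent label in this configuration is $\ell_{e_j}(\pi_{e,j}(i))$.

Let $P'$ have the events $(e,\sigma)$ for $\sigma\in S_m$. This event has the rule and weight of $e$, and its $j$-th parent is $(e_j,\pi_{e,j}\sigma)$. We call these events the *copies* of $e$. The group $H=S_m$ acts by right multiplication. It preserves rules, weights, and parents, and is transitive on the copies of each event.

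Give $(e,\sigma)$ the label $\ell_e(\sigma(1))$. The labels form a closed envelope $Z$ of $P'$ and a run inside it of cost $M=m!\cdot\mathrm{LP}(P)$.

*Step 2: symmetric bounds.* For an assignment $X$ of closed bounds to $P'$, let $R(X)$ be the minimum cost of a run inside $X$ if $X$ is an envelope, and $\infty$ otherwise. This function is $H$-invariant, and it is finite on envelopes.

Suppose that runs $y^i$ are inside closed envelopes $X^i$. For each merger $w$, the run $w[y^1,\dots,y^p]$ is inside $\hat\rho_w(X^1,\dots,X^p)$, which is an envelope by Lemma 3.4. By Lemma 3.2, $R$ therefore admits the distribution of $\hat\rho_w$ for $w\sim\omega_{P'}$.

The bound of $Z$ at $(e,\sigma)$ belongs to $\mathcal D_e$, so it occurs at $e$ in a closed envelope of $P$. Repeating that envelope on all copies gives an $H$-invariant envelope of $P'$. Lemma 3.6 now yields an $H$-invariant closed envelope $X$ containing a run of cost at most $M$. We keep $X$ fixed from here on.

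*Step 3: symmetric states.* Process the events of $P$ in order of depth. We maintain a run $y$ of $P'$ inside $X$, of cost at most $M$, that is constant on the copies of each processed event.

Let $e$ be the next event. Form $P''$ by replacing all copies of processed events with facts stating their values under $y$. The runs of $P''$ are the runs of $P'$ with these values, and their costs differ by a constant. The group $H$ still acts, and $X$ is still an envelope. All copies of $e$ now see the same parent states. Let $B$ be the set of states in their common bound that $f_e$ allows given those states.

For $b\in B^{S_m}$, let $R'(b)$ be the minimum cost of a run of $P''$ inside $X$ that takes the values $b$ on the copies of $e$. This function is $H$-invariant. By the extension property, it is finite everywhere.

Merge $p$ such runs with a merger $w$. The result stays inside $X$, because the bounds of $X$ are closed. If the runs take the values $b^1,\dots,b^p$ at a copy of $e$, the merged value there is
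$$t_w(b^1,\dots,b^p)=w\big(f_e;\,g_1,\dots,g_k;\,(b^1,\dots,b^p)\big),$$
where $g_j\in\mathcal U$ is the expression for the fact at the $j$-th parent. The $g_j$ are the same for every copy and are fixed by $\gamma$. Hence $t_w$ is a single cyclic operation on $B$, applied at all copies of $e$. By Lemma 3.2 for $P''$, the function $R'$ admits a distribution on these operations.

Lemma 3.6 gives a constant tuple that costs no more than the current one. This maintains the invariant.

At the end, the run is constant on the copies of every event. It therefore comes from a run of $P$ of cost at most $M/m!=\mathrm{LP}(P)$. ∎

*Proof of Theorem 3.1.* Lemma 3.1 gives both hardness statements, and $\mathrm{Cons}(\mathcal L)$ is clearly in NP.

If $\mathcal L$ does not break symmetry, Lemmas 3.5 and 3.7 compute the optimum in polynomial time. To obtain a run, take a non-fact event whose parents are all facts. Try each allowed state, replacing the event by the corresponding fact and accounting for its cost. Keep a choice that preserves the optimum, and repeat.

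Applying this algorithm to $\mathcal L^\circ$ gives the tractable case of part 2. Lemma 3.3 gives decidability. ∎

## 4 Applications in Social Networks: Uncertain Ties and Group Membership

Often we know that a person follows one of several associates, but not which one. This is expressed by the *choice rule*, which allows exactly $a_1$ and $a_2$, at cost 0, given any $a_1,a_2\in A$. In its presence, the boundary for consistency has an elementary description.

Call a rule *monotone* for a preorder $\preceq$ if the following holds. Whenever it allows $b$ given $a_1,\dots,a_k$, and $a_j\preceq a_j'$ for all $j$, it allows some $b'\succeq b$ given $a_1',\dots,a_k'$.

**Theorem 4.1.** *Let $\mathcal L$ contain the choice rule. If all its rules are monotone for one total preorder on $A$, then $\mathrm{Cons}(\mathcal L)$ is solved by a single forward pass. Otherwise it is NP-complete.*

*Proof.* Given such a preorder, choose a greatest allowed state at each event, in order of depth. By induction, the chosen states dominate those of every run. The pass can thus get stuck only if there is no run.

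For the converse, call $S\subseteq A$ *testable* if some program with a distinguished fact event has a run exactly when that fact is set to a state in $S$. The set $A$ is testable. Testable sets are closed under intersection, by sharing the distinguished event. Let $S_a$ be the least testable set containing $a$, and define the preorder $a\preceq b$ by $b\in S_a$.

Every rule is monotone for this preorder. Suppose that it allows $b$ given $a_1,\dots,a_k$, and fix all arguments except the $j$-th by facts. The values of that argument for which the rule allows a state in $S_b$ form a testable set. This set contains $a_j$, and hence every $a_j'\succeq a_j$. Now change the arguments one at a time.

If no total preorder works, there must therefore be incomparable states $a,b$. We reduce from 2-colorability of hypergraphs with edges of size three, which is NP-complete (Lovász 1973). Each vertex chooses between the facts $a$ and $b$. For each edge, create two events, each of which selects one of its three vertices by two uses of the choice rule. Attach a test for $S_a$ to the first and a test for $S_b$ to the second. A run exists exactly when some coloring gives every edge both colors. ∎

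**Example 4.1.** Let $A=\{0,1\}$, with all thresholds on the number of 1s, the choice rule, and the observation of $\{1\}$. Every rule is monotone for $0\prec1$, so consistency is in P. Read as freely placed constraints, the same rules and facts are NP-complete: the constraints $x\wedge y=0$ and $x\vee y=1$ define negation. ■

**Group membership.** Shakarian et al. (2013) infer gang affiliation from a few known members. Suppose that states are groups, that a person may take the group of one of several earlier associates, and that membership in each of two groups can be observed. No total preorder makes both observations monotone, so exact consistency is NP-complete. With either observation alone, and no rules other than facts and choice, it is in P. Thus, unless P = NP, no tractable language on these states contains all the others.

**Bayesian networks.** A conditional probability table defines a rule that allows its states of positive probability. Runs are then the assignments of positive probability that agree with the evidence. Fix any finite library of tables that includes the constants, and any finite set of evidence types. By Theorem 3.1, deciding whether evidence has positive probability is in P or NP-complete, and the criterion can be checked from the library.

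## 5 Conclusions and Future Work

We have classified exact consistency and weighted optimization for all finite-state cascade languages with facts, including those with threshold rules of unbounded degree. A language is hard if it can force optimal histories to break a symmetry of order $p$, and is tractable otherwise. Bounds, the basic device of MANCaLog, are central to the tractable case, but the algorithm solves for them jointly instead of propagating them forward.

Three questions remain open. We proved decidability of the criterion only for consistency, and do not know whether it holds with costs. The hardness proof with costs uses weights, so programs with unit weights may have a different boundary. Finally, entailment of a fact is covered when the complementary observation belongs to the language. Allowing that observation only once is a different problem, which contains satisfiability of multi-valued circuits and is not classified here.
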